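# A short proof of the consistency of the maximum likelihood estimator under multivariate linear cluster-weighted models with a compact parameter space

Claude

*Autonomous unpublished manuscript*

## Abstract

This note gives a short proof that the maximum likelihood estimator over a compact parameter set is strongly consistent, up to relabelling, under correctly specified multivariate Gaussian and Student's $t$ linear cluster-weighted models with a known number of distinct components. The proof uses no envelope function, no uniform law of large numbers and no covering of the parameter set, and it allows any positive degrees of freedom.

Keywords: Mixture model; Weak convergence; Linear model; Identifiability

## 1 Introduction

A cluster-weighted model describes a population made of several unobserved groups. Each group has its own distribution of the covariates and its own regression of the responses on them. The joint density is thus a finite mixture, and one fit provides a density estimate, a clustering and a set of regressions.

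The approach goes back to Gershenfeld (1997). Ingrassia et al. (2012) study Gaussian and Student's $t$ versions, and Dang et al. (2017) treat Gaussian models with several responses. García-Escudero et al. (2017) prove the consistency of a trimmed and constrained estimator for Gaussian models with one response. Coretto and Hennig (2025) prove consistency for constrained mixtures of elliptical distributions. Their results keep the degrees of freedom fixed, and the components of a Student's $t$ cluster-weighted model are in general not elliptical.

The result considered here is due to Galimberti and Soffritti (2020, Corollaries 1 and 2). It states that the maximum likelihood (ML) estimator over a compact set is consistent in probability under both multivariate models. The model is assumed to be correctly specified and to satisfy an identifiability condition, and the degrees of freedom must exceed two. Their proof bounds all the log-densities of the model from above and from below, integrates the resulting envelope, and then applies a uniform law of large numbers and an extremum theorem from Newey and McFadden (1994).

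A more economical route for mixtures is that of Wald (1949) and Redner (1981), in the streamlined form given by Chen (2017). It takes suprema of the density over small parameter balls, checks an integrability condition for them, shrinks the balls under the expectation and extracts a finite cover. The variant of Pfanzagl (1988) avoids the integrability condition but needs a convex class of densities. As Chen (2017) points out, this excludes mixtures of fixed order.

This note dispenses with both the envelope and the local suprema. Once a sample path is fixed, the empirical distribution converges weakly and the estimates converge along a subsequence. The log-density truncated from below is bounded and continuous, so the inequality that defines the estimator passes directly to the limit. Apart from positivity and continuity, this step needs only two facts about the model: the densities have a common upper bound, and the true distribution has a finite moment of some positive order. Neither requires an explicit estimate. The conclusion is also stronger than that of Galimberti and Soffritti (2020). Convergence is almost sure, the degrees of freedom need only be positive, and no identifiability condition is assumed beyond the distinctness of the true components.

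The ingredients are classical, and the contribution lies in combining them into a short and complete proof for these models. The idea of deriving consistency from weak convergence and semicontinuity is found in Dupačová and Wets (1988). Bücher et al. (2025) give recent argmax theorems that also avoid uniform convergence. Chen (2017, Example 2.1) pairs bounded densities with finite entropy in order to check Wald's condition. Bounding an entropy by a moment is the usual maximum entropy argument (Cover and Thomas, 2006, Chapter 12).

Section 2 defines the models and settles their identification. Section 3 contains the limiting argument and its application to Gaussian models. Section 4 applies it to Student's $t$ models. The Supplementary Material, which is not needed for consistency, recovers the two envelope theorems of Galimberti and Soffritti (2020).

## 2 Linear cluster-weighted models

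Let $\mathbf Z=(\mathbf X',\mathbf Y')'$ consist of $p$ covariates and $q$ responses, and let $\|\cdot\|$ be the Euclidean norm. For $\mathbf w,\boldsymbol\xi\in\mathbb R^l$, a positive definite matrix $\boldsymbol\Xi$ and $\omega>0$, put $\Delta=(\mathbf w-\boldsymbol\xi)'\boldsymbol\Xi^{-1}(\mathbf w-\boldsymbol\xi)$. The Gaussian and Student's $t$ densities are

$$
\phi_l(\mathbf w;\boldsymbol\xi,\boldsymbol\Xi)=\frac{e^{-\Delta/2}}{|2\pi\boldsymbol\Xi|^{1/2}},\qquad
h_l(\mathbf w;\boldsymbol\xi,\boldsymbol\Xi,\omega)=\frac{\Gamma(\frac{\omega+l}{2})}{\Gamma(\frac\omega2)\,|\omega\pi\boldsymbol\Xi|^{1/2}}\Big(1+\frac\Delta\omega\Big)^{-\frac{\omega+l}{2}}.
$$

**Definition 1.** *The Gaussian linear cluster-weighted model of order $G$ consists of the densities*

$$
f(\mathbf z;\boldsymbol\theta)=\sum_{g=1}^G\pi_g\,\phi_p(\mathbf x;\boldsymbol\mu_g,\boldsymbol\Sigma_g)\,\phi_q(\mathbf y;\boldsymbol\lambda_g+\mathbf B_g\mathbf x,\boldsymbol\Gamma_g).\tag{1}
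$$

*Component $g$ has covariate parameter $\boldsymbol\alpha_g=(\boldsymbol\mu_g,\boldsymbol\Sigma_g)$ and regression parameter $\boldsymbol\beta_g=(\boldsymbol\lambda_g,\mathbf B_g,\boldsymbol\Gamma_g)$.*

**Definition 2.** *The Student's $t$ linear cluster-weighted model of order $G$ consists of the densities*

$$
f(\mathbf z;\boldsymbol\theta)=\sum_{g=1}^G\pi_g\,h_p(\mathbf x;\boldsymbol\mu_g,\boldsymbol\Sigma_g,\nu_g)\,h_q(\mathbf y;\boldsymbol\lambda_g+\mathbf B_g\mathbf x,\boldsymbol\Gamma_g,\kappa_g).\tag{2}
$$

*Here $\boldsymbol\alpha_g=(\boldsymbol\mu_g,\boldsymbol\Sigma_g,\nu_g)$ and $\boldsymbol\beta_g=(\boldsymbol\lambda_g,\mathbf B_g,\boldsymbol\Gamma_g,\kappa_g)$.*

In either model, $\boldsymbol\theta$ lists the triples $(\pi_g,\boldsymbol\alpha_g,\boldsymbol\beta_g)$, $g=1,\dots,G$. The parameter space $\Theta$ carries the Euclidean metric. It is defined by requiring that the weights be positive with sum one, that $\boldsymbol\Sigma_g$ and $\boldsymbol\Gamma_g$ be positive definite and, in model (2), that $\nu_g,\kappa_g>0$. A *relabelling* of $\boldsymbol\theta$ is obtained by permuting its triples, which leaves the density unchanged.

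The identifiability of ordinary Gaussian and Student's $t$ mixtures will be used in the following equivalent form.

**(LI)** Finitely many densities $\phi_l(\cdot;\boldsymbol\xi,\boldsymbol\Xi)$ with pairwise different $(\boldsymbol\xi,\boldsymbol\Xi)$ are linearly independent (Yakowitz and Spragins, 1968). So are finitely many densities $h_l(\cdot;\boldsymbol\xi,\boldsymbol\Xi,\omega)$ with pairwise different $(\boldsymbol\xi,\boldsymbol\Xi,\omega)$ (Holzmann et al., 2006).

Applying (LI) once in $\mathbf y$ and once in $\mathbf x$ identifies both models. Working at a generic covariate value is a familiar device; see Hennig (2000), Dang et al. (2017) and, for count responses, Park et al. (2026).

**Lemma 1.** *In model (1) or (2), let $\boldsymbol\theta,\boldsymbol\theta_0\in\Theta$ give the same density. If the $G$ pairs $(\boldsymbol\alpha_g,\boldsymbol\beta_g)$ of $\boldsymbol\theta_0$ are distinct, then $\boldsymbol\theta$ is a relabelling of $\boldsymbol\theta_0$.*

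*Proof.* Write a component density as $u(\mathbf x;\boldsymbol\alpha)\,v(\mathbf y|\mathbf x;\boldsymbol\beta)$. Let $c(\boldsymbol\alpha,\boldsymbol\beta)$ be the total weight of the pair $(\boldsymbol\alpha,\boldsymbol\beta)$ in $\boldsymbol\theta$ minus its weight in $\boldsymbol\theta_0$. Summing over the distinct values that occur in $\boldsymbol\theta$ or $\boldsymbol\theta_0$ gives

$$
\sum_{\boldsymbol\beta}\Big[\sum_{\boldsymbol\alpha}c(\boldsymbol\alpha,\boldsymbol\beta)\,u(\mathbf x;\boldsymbol\alpha)\Big]v(\mathbf y|\mathbf x;\boldsymbol\beta)=0\qquad\text{for all }\mathbf x,\mathbf y.
$$

Two different affine maps $\mathbf x\mapsto\boldsymbol\lambda+\mathbf B\mathbf x$ agree at most on a proper affine subspace. For $\mathbf x$ outside finitely many such subspaces, the densities $v(\cdot|\mathbf x;\boldsymbol\beta)$ therefore have pairwise different parameters, and every bracket vanishes by (LI). By continuity the brackets vanish for all $\mathbf x$, and (LI) now gives $c\equiv0$. Hence each of the $G$ distinct pairs of $\boldsymbol\theta_0$ occurs in $\boldsymbol\theta$ with the same total weight. Since $\boldsymbol\theta$ has only $G$ components, each pair occurs exactly once. $\square$

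## 3 Consistency of the ML estimator under Gaussian models

The following conditions are used for both models.

- **(A1)** $\bar\Theta$ is a compact subset of $\Theta$.
- **(A2)** $\mathbf Z_1,\mathbf Z_2,\dots$ are independent with common density $f_0=f(\cdot;\boldsymbol\theta_0)$, where $\boldsymbol\theta_0\in\bar\Theta$.
- **(A3)** The $G$ pairs $(\boldsymbol\alpha_g,\boldsymbol\beta_g)$ of $\boldsymbol\theta_0$ are distinct.

Let $P$ be the distribution of $\mathbf Z_1$, let $P_I$ be the empirical distribution of $\mathbf Z_1,\dots,\mathbf Z_I$, and write $Pb=\int b\,dP$ and $P_Ib=\int b\,dP_I$. The ML estimator $\hat{\boldsymbol\theta}_I$ is any measurable maximiser of $P_I\ln f(\cdot;\boldsymbol\theta)$ over $\bar\Theta$. The maximum is attained by continuity and compactness. Let $\Theta_0$ be the finite set of relabellings of $\boldsymbol\theta_0$ that belong to $\bar\Theta$.

Two textbook facts about weak convergence in Euclidean space are needed.

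- **(W1)** With probability one, $P_I$ converges weakly to $P$ (Varadarajan, 1958). This follows from the ordinary strong law, applied to the empirical distribution function at each rational point.
- **(W2)** If probability measures $P_I$ converge weakly to $P$ and $\boldsymbol\theta_I\to\boldsymbol\theta^*$, then $P_I\,b(\cdot,\boldsymbol\theta_I)\to P\,b(\cdot,\boldsymbol\theta^*)$ for every bounded, jointly continuous function $b$. This is Slutsky's lemma (van der Vaart, 1998, Theorem 2.7(v)).

Theorem 1 contains the whole limiting argument and makes no use of the mixture structure. Corollary 1 combines it with Lemma 1.

**Theorem 1.** *Let the densities $f(\mathbf z;\boldsymbol\theta)$ be jointly continuous on $\mathbb R^{p+q}\times\bar\Theta$, with $\bar\Theta$ compact, and let $0<f\le M$ for a constant $M$. Assume (A2) and $\mathbb E\|\mathbf Z_1\|^r<\infty$ for some $r>0$. Then, with probability one, every limit point $\boldsymbol\theta^*$ of $(\hat{\boldsymbol\theta}_I)$ satisfies $f(\cdot;\boldsymbol\theta^*)=f_0$.*

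*Proof.* For any positive density $k$, the inequality $\ln t\le t-1$ gives

$$
\ln k-\ln f_0\le \frac{k}{f_0}-1,\tag{3}
$$

with equality only where $k=f_0$. The right side is $P$-integrable with mean zero.

First take $k(\mathbf z)$ proportional to $\exp(-\|\mathbf z\|^r)$. Then $\ln k$ is $P$-integrable, so (3) bounds $\ln f_0$ from below by an integrable function. Since $\ln f_0\le\ln M$, the function $\ln f_0$ is integrable. By the strong law and (W1), on almost every sample path $P_I\ln f_0\to P\ln f_0$ and $P_I$ converges weakly to $P$.

Fix such a path, and let $\hat{\boldsymbol\theta}_I\to\boldsymbol\theta^*$ along a subsequence. For $m\in\mathbb N$, the function $b_m=\max\{\ln f,\ \ln M-m\}$ is bounded and jointly continuous. By the definition of the estimator,

$$
P_I\ln f_0\le P_I\ln f(\cdot;\hat{\boldsymbol\theta}_I)\le P_I\,b_m(\cdot,\hat{\boldsymbol\theta}_I).
$$

Passing to the limit along the subsequence by (W2) gives $P\ln f_0\le P\,b_m(\cdot,\boldsymbol\theta^*)$. The functions $b_m\le\ln M$ decrease to $\ln f$ as $m\to\infty$, so monotone convergence yields

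$$
P\ln f_0\le P\ln f(\cdot;\boldsymbol\theta^*).\tag{4}
$$

Now take $k=f(\cdot;\boldsymbol\theta^*)$ in (3). By (4), the left side has nonnegative mean, while the right side has mean zero. Equality therefore holds in (3) $P$-almost everywhere. Since $f_0$ is positive and both densities are continuous, $k=f_0$ everywhere. $\square$

**Corollary 1.** *In the Gaussian model (1), conditions (A1)-(A3) imply*

$$
\min_{\boldsymbol\theta\in\Theta_0}\|\hat{\boldsymbol\theta}_I-\boldsymbol\theta\|\longrightarrow0\quad\text{almost surely.}\tag{5}
$$

*In particular, if $\Theta_0=\{\boldsymbol\theta_0\}$, then $\hat{\boldsymbol\theta}_I\to\boldsymbol\theta_0$ almost surely, and hence in probability.*

*Proof.* The density (1) is positive and jointly continuous. Each factor is largest at its location, so

$$
f(\mathbf z;\boldsymbol\theta)\le\sum_{g=1}^G\pi_g\,\phi_p(\mathbf 0;\mathbf 0,\boldsymbol\Sigma_g)\,\phi_q(\mathbf 0;\mathbf 0,\boldsymbol\Gamma_g).
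$$

The right side is a continuous function of $\boldsymbol\theta$ alone, hence bounded on $\bar\Theta$. Within component $g$, the vector $\mathbf Z$ is an affine function of the Gaussian vectors $\mathbf X$ and $\mathbf Y-\boldsymbol\lambda_g-\mathbf B_g\mathbf X$. Thus $P$ has finite moments of all orders.

By Theorem 1 and Lemma 1, with probability one all limit points of $(\hat{\boldsymbol\theta}_I)$ lie in $\Theta_0$. For a sequence in a compact set, this is equivalent to (5). $\square$

This contains Corollary 1 of Galimberti and Soffritti (2020). They assume (A1), and their condition (C6) gives (A2) and (A3), because the members of their model class have distinct components. Their identifiability condition (C0) and the constants in their bounds (C1)-(C5) are not used here.

Their conclusion is written as convergence to $\boldsymbol\theta_0$. Since relabellings generate the same data, it has to be read either up to relabelling or with $\Theta_0=\{\boldsymbol\theta_0\}$. Corollary 1 covers both readings.

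## 4 Consistency of the ML estimator under Student's $t$ models

Heavy tails affect only the choice of the exponent $r$ in Theorem 1.

**Corollary 2.** *In the Student's $t$ model (2), conditions (A1)-(A3) imply (5). In particular, if $\Theta_0=\{\boldsymbol\theta_0\}$, then $\hat{\boldsymbol\theta}_I\to\boldsymbol\theta_0$ almost surely, and hence in probability.*

*Proof.* The density (2) is positive and jointly continuous, and

$$
f(\mathbf z;\boldsymbol\theta)\le\sum_{g=1}^G\pi_g\,h_p(\mathbf 0;\mathbf 0,\boldsymbol\Sigma_g,\nu_g)\,h_q(\mathbf 0;\mathbf 0,\boldsymbol\Gamma_g,\kappa_g).
$$

The right side is again continuous in $\boldsymbol\theta$, hence bounded on $\bar\Theta$. Since $h_l(\mathbf w;\boldsymbol\xi,\boldsymbol\Xi,\omega)=O(\|\mathbf w\|^{-\omega-l})$ as $\|\mathbf w\|\to\infty$, a Student's $t$ vector has finite moments of every order $r\in(0,\omega)$. Within component $g$, the vector $\mathbf Z$ is an affine function of $\mathbf X$ and $\mathbf Y-\boldsymbol\lambda_g-\mathbf B_g\mathbf X$, which are Student's $t$ vectors with $\nu_g$ and $\kappa_g$ degrees of freedom. Hence $\mathbb E\|\mathbf Z_1\|^r<\infty$ whenever $r>0$ is smaller than all the degrees of freedom in $\boldsymbol\theta_0$.

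Theorem 1, Lemma 1 and compactness now give (5). $\square$

This contains Corollary 2 of Galimberti and Soffritti (2020), whose condition (C8) gives (A2) and (A3). Their condition (C0)\* is not needed. Nor is the requirement in their condition (C7) that the degrees of freedom be at least $2+\delta$ for some $\delta>0$. For example, models with Cauchy covariates or Cauchy errors are covered.

# Supplementary material

## A The envelope theorems

Theorems 1 and 2 of Galimberti and Soffritti (2020) assert that the log-densities have an integrable envelope. Nothing above depends on this fact. For completeness, the next proposition recovers both theorems, with a quadratic envelope as in that paper.

**Proposition 1.** *In model (1) or (2), condition (A1) implies that, for some constant $C$,*

$$
|\ln f(\mathbf z;\boldsymbol\theta)|\le C(1+\|\mathbf z\|^2)\qquad\text{for all }\mathbf z\in\mathbb R^{p+q},\ \boldsymbol\theta\in\bar\Theta.
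$$

*Under (A2), the right side is $P$-integrable in model (1). It is also $P$-integrable in model (2) if all the degrees of freedom in $\boldsymbol\theta_0$ exceed two.*

*Proof.* Each Gaussian or Student's $t$ factor in (1) or (2) has the form $Ae^{-S}$. Its peak value $A>0$ is continuous in $\boldsymbol\theta$, and

$$
S=\frac\Delta2\qquad\text{or}\qquad 0\le S=\frac{\omega+l}{2}\ln\Big(1+\frac\Delta\omega\Big)\le\frac{\omega+l}{2\omega}\,\Delta .
$$

The absolute logarithm of the factor is therefore at most a quadratic polynomial in $\mathbf z$ whose coefficients are continuous in $\boldsymbol\theta$. These coefficients are bounded on $\bar\Theta$, so the stated bound holds for each of the $G$ component densities. It then holds for the mixture, which lies between the smallest and the largest of them. Integrability is the case $r=2$ of the moment statements in the proofs of Corollaries 1 and 2. $\square$
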